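\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{algorithm,algorithmic}

\newenvironment{proof}{\noindent\emph{Proof\ }}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Value minus Energy in Online Scheduling:\\
How the Deterministic Ratio Depends on the Power Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic online algorithms that schedule jobs with deadlines,
preemptively and without migration, so as to maximize the value of the completed
jobs minus the energy spent. At speed $z$ the adversary draws power $P(z)$ and the
algorithm draws $P((1-\epsilon)z)$. Nguyen (2014) stated a competitive ratio of
$1/\epsilon$ for $\epsilon$ above a threshold depending on $P$. We ask when a ratio of
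this order is possible.

First, for every convex differentiable power function with $P(0)=0$, we determine
the optimal ratio up to an absolute constant factor and an additive $O(1/\epsilon)$.
It is given by an explicit one-dimensional recurrence. The lower bound uses one
machine and the upper bound holds on unrelated machines. In particular, no fixed
superlinear $P$ admits ratio $O(1/\epsilon)$ as $\epsilon\to0$.

Second, for $P(z)=z^{\alpha}$ with $\alpha>1$ fixed and $\epsilon\to0$, we show that the
optimal ratio is
$(1+o(1))\,\epsilon^{-1}\ln\ln(1/\epsilon)/(\alpha\ln\frac{\alpha}{\alpha-1})$.
Uniformly over $\alpha\ge2$, ratio $O(1/\epsilon)$ is achievable exactly when
$\epsilon=\Omega(1/\alpha)$.
\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

An online scheduler learns of a job only when the job is released, and it is
judged against an offline scheduler that sees the whole instance. The comparison
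is especially harsh when the objective is a \emph{profit}, that is, the value of the
completed jobs minus the cost of the energy. Energy is paid for while a job runs,
but value is earned only when it ends, so dropping a job can leave the scheduler
with a loss. Pruhs and Stein~\cite{PS} showed that the competitive ratio is
unbounded for this reason. They also showed that it becomes bounded under
\emph{resource augmentation}~\cite{KP}: with speed $1+\epsilon$, their algorithm is
$O(1/\epsilon^{3})$-competitive.

Nguyen~\cite[Section 4]{Thang} brought the power function into this tradeoff. In
that paper the adversary draws power $P(z)$ at speed $z$, the algorithm draws
$P((1-\epsilon)z)$, and $\epsilon(P)$ denotes the least $\epsilon$ for which
\begin{equation}\label{eq:threshold}
zP'((1-\epsilon)z)\le P(z)\qquad\forall z>0 .
\end{equation}
The stated result is a ratio of $1/\epsilon$ on unrelated machines, provided that
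$\epsilon\ge\epsilon(P)$. For $P(z)=z^{\alpha}$ with large $\alpha$ the threshold is about
$(\ln\alpha)/\alpha$, and for the cube-root rule $\alpha=3$ it exceeds $0.4$. One would
therefore like to know whether the threshold can be removed, and what a given
processor can achieve below it.

\subsection{Approaches and Contribution}

We answer these questions for deterministic algorithms. Throughout, $P$ is
nonnegative, convex, differentiable and not identically zero, $P(0)=0$, and
$0<\epsilon<1$. We write $\rho_{1}(P,\epsilon)$ for the optimal deterministic ratio on one
machine and $\rho(P,\epsilon)$ for the one on unrelated machines without migration.

For a speed $x$ with $P(x)>0$, consider the recurrence
\begin{equation}\label{eq:rec}
t_{1}=\epsilon,\qquad
t_{k+1}=\epsilon+\frac{t_{k}}{x}\,P^{-1}\Bigl(\bigl(1+1/t_{k}\bigr)P(x)\Bigr).
\end{equation}
Let $N(x,\epsilon)$ be the first $k$ with $t_{k}\ge1$, and define the \emph{index}
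\begin{equation}\label{eq:index}
\kappa(P,\epsilon):=\sup_{x:\,P(x)>0}\ \frac{P(x)}{xP'(x)}\,N(x,\epsilon).
\end{equation}
Our main result (Theorems~\ref{thm:lower} and~\ref{thm:upper}) is that for every such
$P$ and $\epsilon$,
\begin{equation}\label{eq:main}
\frac{\kappa(P,\epsilon)-60}{144\,\epsilon}\ \le\ \rho_{1}(P,\epsilon)\ \le\
\rho(P,\epsilon)\ \le\ \frac{16\,\kappa(P,\epsilon)+20}{\epsilon}.
\end{equation}
Hence a family of pairs $(P,\epsilon)$ admits ratio $O(1/\epsilon)$ if and only if its
index is bounded.

\paragraph{Lower bound approach.}
The adversary releases a long job whose value barely exceeds its offline energy.
The algorithm must run it, and near the deadline it has spent almost the whole
value. The adversary then offers short jobs. Each is profitable in isolation, but
pays neither for dropping the long job nor for squeezing the rest of it into the
time that would remain. So the algorithm must refuse them all.
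Recurrence~(\ref{eq:rec}) counts, up to a constant, how many such offers fit before
the deadline. The main difficulty is that the algorithm may run ahead of schedule
or behind it, at little cost if $P$ is nearly affine. We prevent this through the
choice of the speed of the long job.

\paragraph{Primal-dual approach.}
The algorithm keeps a price for each machine and each instant. An accepted job
reserves a set of instants and raises their prices, and a later job may take any
of them at the posted price. The raise must cover the damage from any such loss
of time. The job absorbs small losses by speeding up, and gives up after large
ones. It suffices to cut the reservation into blocks and to charge about the
value of the job for each block. The blocks are given by the same
recurrence~(\ref{eq:rec}), which is why the two bounds meet.

\paragraph{Applications.}
The following hold for both $\rho_{1}$ and $\rho$.
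\begin{enumerate}
\item For $P(z)=z^{\alpha}$ with $\alpha>1$ fixed, the two approaches agree even in the
leading constant. As $\epsilon\to0$, the optimal ratio is (Theorem~\ref{thm:sharp})
\[
\frac{1+o(1)}{\alpha\ln\frac{\alpha}{\alpha-1}}\cdot\frac{\ln\ln(1/\epsilon)}{\epsilon}.
\]
\item For $P(z)=z^{\alpha}$, uniformly over $\alpha\ge2$ and $0<\epsilon<1$, the optimal
ratio is $\Theta\bigl(\frac1\epsilon\ln\ln(16+\frac1{\alpha\epsilon})\bigr)$
(Theorem~\ref{thm:uniform}). So the order $1/\epsilon$ in~\cite{Thang} cannot be
improved for these functions. It remains attainable down to $\epsilon=\Theta(1/\alpha)$,
and no further.
\item If $P$ is fixed and $P(z)/z\to\infty$ as $z\to\infty$, then the optimal ratio is
$\omega(1/\epsilon)$ as $\epsilon\to0$. The extra factor is $\Theta(\log^{*}(1/\epsilon))$ for
$z\ln(e+z)$, and $\Theta(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ for $e^{z}-1$
(Corollaries~\ref{cor:super} and~\ref{cor:examples}).
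\item For general $P$, condition~(\ref{eq:threshold}) does not imply ratio $O(1/\epsilon)$
(Corollary~\ref{cor:counter}). Thus \cite[Theorem 2]{Thang} does not hold for
arbitrary convex power functions. None of our proofs uses it.
\end{enumerate}
We make no claim about randomized algorithms or about running time, and we have
not optimized the constants in~(\ref{eq:main}).

\subsection{Related work}

Speed scaling with deadlines goes back to Yao, Demers and Shenker~\cite{YDS}.
Chan, Lam and Li~\cite{CLL} and Kling and Pietrzyk~\cite{KPi} allowed jobs to be
rejected and minimized energy plus lost value. That objective has the same optimal
schedules as ours, but for $z^{\alpha}$ it admits a bounded ratio without
augmentation. For profit, the closest works are \cite{PS} and \cite{Thang},
described above. Trapping the algorithm with a barely profitable job is the idea
behind the impossibility result of~\cite{PS}, and our lower bound starts from it.
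Since $\kappa\le\lceil1/\epsilon\rceil$, our upper bound improves the $O(1/\epsilon^{3})$
of~\cite{PS}, for jobs with deadlines, by a factor of order at least $1/\epsilon$.

Without energy costs the problem is weighted throughput maximization.
Kalyanasundaram and Pruhs~\cite{KP} studied it with extra speed. For jobs with
slack $\epsilon$, Lucier et al.~\cite{LMNY} obtained ratio $O(1/\epsilon^{2})$ by dual
fitting with prices on time, and Eberle~\cite{Eberle} obtained $O(1/\epsilon)$ on
unrelated machines. Chen et al.~\cite{CEMSS} proved a lower bound of
$\Omega(1/\epsilon)$ with nested levels of jobs. Our auxiliary Lemma~\ref{lem:nested} adapts
this type of construction. Accepting an item when it beats a multiple of the
current prices, and charging it for what it displaces, is familiar from streaming
matching~\cite{FKMSZ,PazS} and from the buyback problem~\cite{BHK}. Our addition is
the shape of the prices inside a reservation.

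Optimal ratios that depend on an individual function are known for online
matching with concave returns, by Devanur and Jain~\cite{DJ}, and for online
allocation with convex costs, by Huang and Kim~\cite{HK} and by Sang, Sun and
Tan~\cite{SST}. In those problems an allocation is irrevocable and earns its value
at once, so nothing is ever spent on an unfinished request.

\subsection{Organization}

Section~\ref{sec:frame} fixes the model and the notation. Section~\ref{sec:lower}
proves the lower bound in~(\ref{eq:main}), and Section~\ref{sec:upper} the upper bound.
Their lemmas have free parameters, which we tune in Section~\ref{sec:poly} for
$z^{\alpha}$. Section~\ref{sec:other} treats other power functions.

\section{Framework for Convex Power Functions}\label{sec:frame}

\paragraph{The problem.}
An instance has finitely many jobs. Job $j$ becomes known at time $r_{j}$, together
with its deadline $d_{j}>r_{j}$, its value $a_{j}$ and its volume $p_{ij}>0$ on each
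machine $i$. A schedule processes $j$ on at most one machine $i$, at speeds
$s_{ij}(\tau)\ge0$ during the \emph{window} $[r_{j},d_{j}]$. It completes $j$ if
$\int s_{ij}\ge p_{ij}$. Machine $i$ runs at speed $s_{i}=\sum_{j}s_{ij}$. The profit is
the value of the completed jobs minus $\sum_{i}\int P(s_{i}(\tau))d\tau$.

After a change of the unit of speed, the augmentation of~\cite{Thang} takes the
following form, which we use from now on: \emph{the algorithm also has power
function $P$, but it needs only $(1-\epsilon)p_{ij}$ units of work to complete $j$.} It is
$r$-competitive if its profit $\ALG$ and the optimal unaugmented profit $\OPT$ satisfy
$\OPT\le r\cdot\ALG$ on every instance. In particular, an algorithm with a finite
ratio has positive profit whenever $\OPT>0$.

\paragraph{Notation.}
By our assumptions, $P'$ is continuous, both $P(z)$ and $P(z)/z$ are nondecreasing,
and $P^{-1}$ is defined on $(0,\infty)$. For $x$ with $P(x)>0$ and for $t>0$, put
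\[
A(x):=\frac{xP'(x)}{P(x)}\ge1,\qquad
y_{x}(t):=\frac1xP^{-1}\bigl((1+1/t)P(x)\bigr),\qquad
h_{x}(t):=t\,(y_{x}(t)-1).
\]
Thus a machine that runs at speed $x$ for $t$ time units can do $xh_{x}(t)$
additional work in that time for $P(x)$ additional energy. With $t_{0}=0$ and
$h_{x}(0)=0$, recurrence~(\ref{eq:rec}) reads
\[
t_{k+1}=t_{k}+\ell_{k},\qquad \ell_{k}:=\epsilon+h_{x}(t_{k}).
\]
We have $N(x,\epsilon)\le\lceil1/\epsilon\rceil$ and $\kappa(P,\epsilon)=\sup_{x}N(x,\epsilon)/A(x)$.

\begin{lemma}\label{lem:h}
The function $h_{x}$ and the sequence $(\ell_{k})$ are nondecreasing. Moreover,
$xP'(xy_{x}(t))/P(x)\ge1/h_{x}(t)$ for every $t>0$.
\end{lemma}
\begin{proof}
The chord of the convex function $s\mapsto P(xs)/P(x)$ between $1$ and $y_{x}(t)$ has
slope $1/h_{x}(t)$. As $t$ grows, $y_{x}(t)$ decreases, so this slope does not
increase. The slope is also at most the derivative at the right endpoint.
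\end{proof}

\section{Lower Bound on a Single Machine}\label{sec:lower}

\paragraph{The instance.}
Fix $\zeta>0$ and a speed $v>0$ with $\lambda:=P'(v)>0$. The \emph{anchor} is a job with
volume $1$, window $[0,d_{0}]$ where $d_{0}=1/v$, and value $a_{0}=d_{0}P(v)+\zeta$. Put
$\Delta:=\lambda\epsilon+\zeta$.

Fix also $b>0$. For $0<t'<t\le d_{0}$ and $z>0$, the \emph{offer} $(t,t',z)$ is a job
with window $[d_{0}-t,d_{0}-t']$, volume $(t-t')z$ and value $(t-t')P(z)+b$. The
adversary earns $b$ from an offer by running it at speed $z$.

\paragraph{Analysis.}
An augmented schedule is \emph{thrifty} if it completes the anchor and its total
energy is at most $a_{0}$. Given a schedule, let $w(t)$ be the work that the anchor
still needs at time $d_{0}-t$, and let $S(t)$ be the energy spent up to that time.
The first lemma says that a thrifty schedule is neither far ahead nor far behind.

\begin{lemma}\label{lem:anchor}
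Completing the anchor costs the algorithm at least $a_{0}-\Delta$. Moreover, let
$0<t\le d_{0}$, and let $u,\bar u$ satisfy $P'(u)\le\lambda/2$ and $P'(\bar u)\ge2\lambda$. Then
every thrifty schedule has
\[
w(t)\ge ut-2\Delta/\lambda
\qquad\text{and}\qquad
a_{0}-S(t)\le2\Delta+t\bigl(P(v)+\lambda(\bar u-v)\bigr).
\]
\end{lemma}
\begin{proof}
Let $s_{0}(\tau)$ be the speed on the anchor, set to zero after its completion, so that
$\int_{0}^{d_{0}}s_{0}=1-\epsilon$. The function $D(s):=P(s)-P(v)-\lambda(s-v)$ is convex and
nonnegative, and
\[
\int_{0}^{d_{0}}D(s_{0})=\int_{0}^{d_{0}}P(s_{0})-d_{0}P(v)+\lambda\epsilon
=\int_{0}^{d_{0}}P(s_{0})-a_{0}+\Delta .
\]
This gives the first statement. It also gives $\int_{0}^{d_{0}}D(s_{0})\le\Delta$ for a
thrifty schedule.

Since $D\ge0$, $D'(u)\le-\lambda/2$ and $D'(\bar u)\ge\lambda$, we have
$D(s)\ge\frac\lambda2(u-s)$ and $D(s)\ge\lambda(s-\bar u)$ for all $s\ge0$. Integrating both
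over $[d_{0}-t,d_{0}]$ yields
\[
ut-2\Delta/\lambda\ \le\ w(t)\ \le\ \bar ut+\Delta/\lambda .
\]
Finally,
\begin{align*}
S(t)&\ge(d_{0}-t)P(v)+\lambda\bigl(1-\epsilon-w(t)-v(d_{0}-t)\bigr)\\
&=a_{0}-\Delta-tP(v)-\lambda\bigl(w(t)-vt\bigr)
\ \ge\ a_{0}-2\Delta-t\bigl(P(v)+\lambda(\bar u-v)\bigr).
\end{align*}
The first inequality integrates the tangent of $P$ at $v$ over $[0,d_{0}-t]$. The
second uses the upper bound on $w(t)$.
\end{proof}

\begin{lemma}\label{lem:offers}
Consider $n$ offers whose windows have disjoint interiors. Suppose that for each of
these offers $(t,t',z)$ and each thrifty schedule,
\begin{equation}\label{eq:refuse}
b+\epsilon(t-t')zP'(z)\ \le\
\min\Bigl\{S(t),\ P'(z)\bigl(w(t)-t'z\bigr)-\bigl(a_{0}-S(t)\bigr)\Bigr\}.
\end{equation}
Then $\rho_{1}(P,\epsilon)\ge nb/\Delta$.
\end{lemma}
\begin{proof}
Fix an algorithm with a finite ratio. Let $\mathcal I_{k}$ consist of the anchor and
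the $k$ earliest offers. As $\OPT\ge\zeta$, the algorithm has positive profit on every
$\mathcal I_{k}$. We show by induction that it completes no offer on $\mathcal I_{k}$.
There is nothing to show for $k=0$.

Let $(t,t',z)$ be the $k$th offer. On $\mathcal I_{k-1}$ the algorithm has positive
profit and completes no offer, so its schedule is thrifty. Its runs on
$\mathcal I_{k-1}$ and $\mathcal I_{k}$ agree until time $d_{0}-t$. Hence on $\mathcal I_{k}$ it
misses all earlier offers, and~(\ref{eq:refuse}) holds. Suppose that it completes the
$k$th offer. We bound its energy using $P(s)\ge P(z)+P'(z)(s-z)$.

\emph{Case 1: the anchor is not completed.} The energy spent in the window of the
offer is at least $(t-t')P(z)-\epsilon(t-t')zP'(z)$. So the profit is at most
$b+\epsilon(t-t')zP'(z)-S(t)\le0$.

\emph{Case 2: the anchor is completed.} The work done in $[d_{0}-t,d_{0}]$ is at least
$w(t)+(1-\epsilon)(t-t')z$, so the energy spent there is at least
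\[
tP(z)+P'(z)\bigl(w(t)-t'z\bigr)-\epsilon(t-t')zP'(z).
\]
So the profit is at most
$a_{0}-S(t)+b+\epsilon(t-t')zP'(z)-P'(z)(w(t)-t'z)\le0$.

Both cases contradict positive profit, which completes the induction. On
$\mathcal I_{n}$ we thus have $\ALG\le\Delta$ by Lemma~\ref{lem:anchor}, whereas $\OPT\ge nb$.
\end{proof}

\begin{theorem}\label{thm:lower}
It holds that $\rho_{1}(P,\epsilon)\ge(\kappa(P,\epsilon)-60)/(144\,\epsilon)$.
\end{theorem}
\begin{proof}
Fix $x$ with $P(x)>0$, and write $N,A,y,h$ for $N(x,\epsilon),A(x),y_{x},h_{x}$. It suffices
to prove $\rho_{1}\ge N/(144A\epsilon)$ when $N\ge60A$. Replacing $P(s)$ by $P(xs)/P(x)$ only
rescales volumes and values. So we assume $x=1$, $P(1)=1$ and $P'(1)=A$.

Let $M=\lfloor(N-1)/4\rfloor\ge14A$. We have $t_{4M}<1$ and the gaps $\ell_{k}$ are
nondecreasing. Therefore $t_{M}\le1/4$ and $\ell_{M}\le1/(3M)$. By Lemma~\ref{lem:h},
\begin{equation}\label{eq:small}
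\epsilon+h(t)\le\frac1{42A}\quad\text{and}\quad P'(y(t))\ge\frac1{h(t)}\ge42A
\qquad\text{for }0<t\le t_{M}.
\end{equation}

\emph{The anchor.} By~(\ref{eq:small}) there is $v\in(1,y(t_{M}))$ with
$\lambda=P'(v)=2A$. Take $\zeta=A\epsilon$, so that $\Delta=3A\epsilon$. We have
$a_{0}\ge P(v)/v\ge1$. We also have $t_{M}\le d_{0}$, since $vt_{M}\le t_{M}+h(t_{M})\le1$. For
$0<t\le t_{M}$, apply Lemma~\ref{lem:anchor} with $u=1$ and $\bar u=y(t)$. It gives
$w(t)\ge t-3\epsilon$ and
\begin{equation}\label{eq:sunk}
a_{0}-S(t)\le6A\epsilon+2Ah(t)+t\bigl(P(v)+\lambda(1-v)\bigr)\le\frac17+t\le\frac{11}{28}.
\end{equation}
The second inequality uses~(\ref{eq:small}) and $P(v)+\lambda(1-v)\le P(1)=1$.

\emph{The offers.} Let $b=1/2$ and $n=\lfloor(M-1)/4\rfloor$. For
$k=1,5,\ldots,4n-3$, take the offer $(t,t',z)$ with
\[
t'=t_{k},\qquad t=t_{k}+4\ell_{k},\qquad 1\le z\le y(t_{k}),\qquad P'(z)=1/\ell_{k}.
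\]
Such a $z$ exists because $A\le1/\ell_{k}\le P'(y(t_{k}))$. Since $t\le t_{k+4}\le t_{M}$, the
windows have disjoint interiors.

We verify~(\ref{eq:refuse}). As $t_{k}\ge\epsilon$, we have
$\epsilon z\le\epsilon+h(t_{k})\le1/42$. So the left-hand side is
$1/2+4\epsilon z\le25/42$. Next, $t'z\le t_{k}+h(t_{k})$ gives
\[
w(t)-t'z\ge4\ell_{k}-3\epsilon-h(t_{k})\ge\ell_{k},
\]
so $P'(z)(w(t)-t'z)\ge1$. Together with $a_{0}\ge1$ and~(\ref{eq:sunk}), this shows that the
right-hand side is at least $17/28>25/42$.

Finally, $n\ge(N-20)/16\ge N/24$, and Lemma~\ref{lem:offers} gives
$\rho_{1}\ge n/(6A\epsilon)\ge N/(144A\epsilon)$.
\end{proof}

\section{Maximizing Profit on Unrelated Machines}\label{sec:upper}

\paragraph{Formulation.}
An \emph{option} for job $j$ is a pair $(i,T)$, where $i$ is a machine and
$T\subseteq[r_{j},d_{j}]$ is a finite union of intervals of total length $|T|>0$. Its
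energy is $E_{j}(i,T):=|T|\,P(p_{ij}/|T|)$. For a function $f$ of time, we write $f(T)$ for
$\int_{T}f$ and $\|f\|$ for its total integral.

Fix $\beta>1$. The dual variables are a number $\gamma_{j}\ge0$ for each job and a step
function $\mu_{i}\ge0$, the \emph{price}, for each machine. The dual constraints are
\begin{equation}\label{eq:dual}
\gamma_{j}\ \ge\ U_{j}(i,T):=a_{j}-E_{j}(i,T)-\beta\mu_{i}(T)
\qquad\forall j,\ \forall(i,T).
\end{equation}

\begin{lemma}[Weak duality]\label{lem:dual}
If~(\ref{eq:dual}) holds then $\OPT\le\sum_{j}\gamma_{j}+\beta\sum_{i}\|\mu_{i}\|$.
\end{lemma}
\begin{proof}
Suppose that an offline schedule completes $j$ on machine $i$. Let
$\phi_{j}=s_{ij}/s_{i}$, with $\phi_{j}=0$ when $s_{i}=0$, and let $L=\int\phi_{j}>0$. Let $T$ be a
subset of the window that has length $L$ and minimum price. We can take it to be a
finite union of intervals. Since $0\le\phi_{j}\le1$, we have
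$\mu_{i}(T)\le\int\phi_{j}\mu_{i}$. By Jensen's inequality,
$\int\phi_{j}P(s_{i})\ge LP(p_{ij}/L)=E_{j}(i,T)$. Hence
\[
a_{j}-\int\phi_{j}P(s_{i})\le\gamma_{j}+\beta\int\phi_{j}\mu_{i}.
\]
Now sum over the completed jobs, and use $\sum_{j}\phi_{j}\le1$ on each machine.
\end{proof}

\subsection{The Algorithm}

Every accepted job reserves one option. At time $\tau$, machine $i$ belongs to the most
recently accepted job whose reservation on $i$ contains $\tau$. All other jobs that
reserved this instant on $i$ have \emph{lost} it. The machine idles if it has no
owner, or if the owner has been completed or abandoned.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Start with $\mu_{i}\equiv0$ on every machine.
\FOR{each job $j$, at its release}
 \STATE Set $\gamma_{j}\gets\max\{0,\sup_{(i,T)}U_{j}(i,T)\}$, using the current prices.
 \IF{$\gamma_{j}=0$}
  \STATE Reject $j$.
 \ELSE
  \STATE Accept $j$ and reserve an option $(i,T_{j})$ with $U_{j}(i,T_{j})\ge\gamma_{j}/2$.
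  \STATE Choose a plan for $j$, with surcharge $\nu_{j}$, and set $\mu_{i}\gets\mu_{i}+\nu_{j}$.
 \ENDIF
\ENDFOR
\end{algorithmic}
\caption{Reservations at posted prices.}\label{alg}
\end{algorithm}

\paragraph{Plans.}
Consider a job of value $a$ and volume $p$ with a reservation $T$ of length $L$, and
let $\bar x=p/L$. A \emph{plan} consists of numbers $\theta,\delta\in(0,1)$, a base speed
$x\le\bar x$, points $0=t_{0}<\dots<t_{n}=1$, and numbers $h_{0}=0$ and
$h_{1},\ldots,h_{n-1}\ge0$, such that
\begin{equation}\label{eq:plan}
(1-\theta\delta)x\ge(1-\epsilon)\bar x
\qquad\text{and}\qquad
t_{k+1}-t_{k}\le\delta+h_{k}\quad(0\le k<n).
\end{equation}
The \emph{block} $B_{k}$ is the set of $\tau\in T$ with
$Lt_{k}\le|T\cap[\tau,\infty)|<Lt_{k+1}$. So the blocks occur in the order
$B_{n-1},\ldots,B_{0}$, and those after $B_{k}$ have total length $Lt_{k}$. Put $x_{0}=x$,
$c_{0}=0$, and for $1\le k<n$
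\[
x_{k}:=x\Bigl(1+\frac{\theta}{1-\theta}\cdot\frac{h_{k}}{t_{k}}\Bigr),\qquad
c_{k}:=Lt_{k}\bigl(P(x_{k})-P(x)\bigr).
\]
The \emph{surcharge} $\nu$ vanishes outside $T$, is constant on each block, and satisfies
$\nu(B_{k})=(a+c_{k})/\theta$.

The job is run as follows. Let $\sigma_{m}$ be the fraction of $B_{m}$ that it loses. This
is known when $B_{m}$ ends, since no job reserves time before its release. If
$\sum_{m>k}\sigma_{m}>\theta$ when $B_{k}$ begins, the job is abandoned. Otherwise, in the part
of $B_{k}$ that it keeps, and as long as it is not completed, it runs at speed
\begin{equation}\label{eq:speed}
x+\sum_{m>k}\frac{\sigma_{m}}{\theta}\,(x_{m}-x).
\end{equation}

\subsection{Analysis}

For an accepted job, write $E=LP(\bar x)$ and $\hat E=LP(x)$. Then $\hat E\le E\le a$. We
first show that the surcharge covers the damage from any loss.

\begin{lemma}\label{lem:plan}
If a job loses the set $X\subseteq T$, then the value earned from it minus the energy
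spent on it is at least $a-\hat E-\nu(X)$.
\end{lemma}
\begin{proof}
Whenever the job runs, (\ref{eq:speed}) is a convex combination of $x$ and the speeds
$x_{m}$. So the power drawn for it in $B_{k}$ is at most
$P(x)+\sum_{m>k}\frac{\sigma_{m}}\theta(P(x_{m})-P(x))$. Summing over the blocks, its energy
is at most $\hat E+\sum_{m}\sigma_{m}c_{m}/\theta$. On the other hand,
\[
\nu(X)=\frac a\theta\sum_{m}\sigma_{m}+\frac1\theta\sum_{m}\sigma_{m}c_{m}.
\]
This proves the lemma if $\sum_{m}\sigma_{m}>\theta$, and also if the job is completed.

It remains to show that the job is completed when $\sum_{m}\sigma_{m}\le\theta$. In this case
it is never abandoned, and it keeps at least a fraction $1-\theta$ of every block.
The speeds~(\ref{eq:speed}) therefore provide work at least
\[
xL\Bigl(1-\sum_{m}\sigma_{m}(\delta+h_{m})\Bigr)
+\sum_{m}\frac{\sigma_{m}}\theta(x_{m}-x)(1-\theta)Lt_{m}
= xL\Bigl(1-\delta\sum_{m}\sigma_{m}\Bigr)\ge(1-\epsilon)p .
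\]
The equality is the definition of $x_{m}$, and the inequality is~(\ref{eq:plan}).
\end{proof}

\begin{lemma}\label{lem:ratio}
Suppose that $R,R'\ge0$ and that the plan of every accepted job satisfies
$\|\nu\|\le R(E-\hat E)+R'(a-E)$. Then Algorithm~\ref{alg} has competitive ratio at most
\[
\max\Bigl\{\beta R,\ \frac{\beta}{\beta-1}\,(2+\beta R')\Bigr\}.
\]
\end{lemma}
\begin{proof}
All sums range over accepted jobs. Let $\pi_{j}$ be the price $\mu_{i}(T_{j})$ just before
$\nu_{j}$ is added. The choice of the option gives $\gamma_{j}\le2(a_{j}-E_{j})$ and
$\pi_{j}\le(a_{j}-E_{j})/\beta$. Prices never decrease, so the final prices
satisfy~(\ref{eq:dual}). By Lemma~\ref{lem:dual},
\[
\OPT\le\sum_{j}\bigl(\gamma_{j}+\beta\|\nu_{j}\|\bigr)
\le\beta R\sum_{j}(E_{j}-\hat E_{j})+(2+\beta R')\sum_{j}(a_{j}-E_{j}).
\]
The set $X_{j}$ lost by $j$ is covered by the reservations $T_{k}$ of the later jobs on
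its machine. Moreover, $\pi_{k}$ is the sum of $\nu_{j}(T_{k})$ over the earlier jobs $j$ on
the machine of $k$. Hence $\sum_{j}\nu_{j}(X_{j})\le\sum_{k}\pi_{k}$. A machine runs one job
at a time, so Lemma~\ref{lem:plan} gives
\[
\ALG\ge\sum_{j}(a_{j}-\hat E_{j}-\pi_{j})
\ge\sum_{j}(E_{j}-\hat E_{j})+\Bigl(1-\frac1\beta\Bigr)\sum_{j}(a_{j}-E_{j}).
\]
Comparing the coefficients in the two bounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
It holds that $\rho(P,\epsilon)\le(16\,\kappa(P,\epsilon)+20)/\epsilon$.
\end{theorem}
\begin{proof}
Take $\beta=2$, $\theta=1/2$, $\delta=\epsilon$ and $x=(1-\epsilon/2)\bar x$. If $P(x)>0$, take
$n=N(x,\epsilon)$, the points of recurrence~(\ref{eq:rec}) with $t_{n}$ replaced by $1$, and
$h_{k}=h_{x}(t_{k})$. Then $x_{k}=xy_{x}(t_{k})$ and $c_{k}=\hat E$ for $k\ge1$. If $P(x)=0$, take
$n=\lceil1/\epsilon\rceil$ equal blocks and $h_{k}=0$, so that $c_{k}=\hat E=0$. In both
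cases~(\ref{eq:plan}) holds, $n\le2/\epsilon$, and
\[
\|\nu\|\le2n(a+\hat E)=4n\hat E+2n(E-\hat E)+2n(a-E).
\]
Furthermore,
\[
n\hat E\le\kappa\,LxP'(x)\le\frac{2\kappa}{\epsilon}\,(E-\hat E).
\]
The first inequality is the definition of $\kappa$. The second follows from convexity
and $\bar x-x\ge\epsilon x/2$. So Lemma~\ref{lem:ratio} applies with $R=(8\kappa+4)/\epsilon$ and
$R'=4/\epsilon$. The ratio is at most $\max\{(16\kappa+8)/\epsilon,\ 4+16/\epsilon\}$.
\end{proof}

\section{Maximizing Profit with Power Function $z^{\alpha}$}\label{sec:poly}

In this section $P(z)=z^{\alpha}$ with $\alpha>1$, and $q:=1-1/\alpha$.

\subsection{Fixed Exponent}

Suppose that a job of unit speed and unit value has $t$ units of work left, where
$t$ is small. Doing this work in time $t'$ costs $t^{\alpha}/(t')^{\alpha-1}$, which equals the
value when $t'=t^{1/q}$. The map $t\mapsto t^{1/q}$ leads from a constant down to a power
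of $\epsilon$ in about
\[
K:=\frac{\ln\ln(1/\epsilon)}{\ln(1/q)}
\]
steps. Each step is worth about $1$ to the adversary, and the augmentation is worth
about $\alpha\epsilon$ to the algorithm. The next theorem makes this exact.

\begin{theorem}\label{thm:sharp}
For fixed $\alpha>1$ and $\epsilon\to0$, both $\rho_{1}(z^{\alpha},\epsilon)$ and
$\rho(z^{\alpha},\epsilon)$ equal $(1+o(1))K/(\alpha\epsilon)$.
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1/2)$. Constants may depend on $\alpha$ and $\eta$, and $\epsilon$ is small enough
in terms of them.

\emph{Lower bound.} Take the anchor with $v=1$ and $\zeta=\eta\alpha\epsilon$. Then $\lambda=\alpha$,
$a_{0}\ge1$ and $\Delta=(1+\eta)\alpha\epsilon$. Let $u=2^{-1/(\alpha-1)}$, $\bar u=1/u$ and
$g_{0}=\eta u/\alpha$. For $0<t\le g_{0}$, Lemma~\ref{lem:anchor} gives
\[
w(t)\ge ut-4\epsilon,\qquad a_{0}-S(t)\le4\alpha\epsilon+\alpha t/u\le4\alpha\epsilon+\eta .
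\]
For such a $t$, define $z$ by $P'(z)=4/(ut)$ and put $t'=ut/(4z)$. Then $z>1$, so
$t'<t$. Also $t'=Ct^{1/q}$ for a constant $C>0$. If $t'\ge\sqrt\epsilon$ then
$w(t)\ge ut/2$, and hence
\[
P'(z)\bigl(w(t)-t'z\bigr)\ge\frac4{ut}\Bigl(\frac{ut}2-\frac{ut}4\Bigr)=1,
\qquad
\epsilon(t-t')zP'(z)\le\frac{4\epsilon z}{u}=\frac{\epsilon t}{t'}\le\sqrt\epsilon .
\]
So the offer $(t,t',z)$ satisfies~(\ref{eq:refuse}) with $b=1-2\eta$.

Let $g_{k+1}=Cg_{k}^{1/q}$, and use the offers with $(t,t')=(g_{k},g_{k+1})$ as long as
$g_{k+1}\ge\sqrt\epsilon$. With $g^{*}=C^{-(\alpha-1)}$ we have
$\ln(g^{*}/g_{k})=q^{-k}\ln(g^{*}/g_{0})$, and $g_{0}<g^{*}$ because $g_{1}<g_{0}$. So there
are $K-O(1)$ offers. By Lemma~\ref{lem:offers},
\[
\rho_{1}\ge(1-o(1))\,\frac{1-2\eta}{1+\eta}\cdot\frac K{\alpha\epsilon}.
\]

\emph{Upper bound.} Take $\beta=1+\eta$, $\theta=1-\eta$, $\delta=\eta\epsilon$ and
$x=\bar x(1-\epsilon)/(1-\eta\epsilon)$. Let $\chi=(1+\eta)^{1/\alpha}-1$ and
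$\omega=\chi\eta/(1-\eta)<1$. Put $t_{1}=\delta$, and for $k\ge1$ put $h_{k}=\omega t_{k}^{q}$ and
$t_{k+1}=\min\{1,t_{k}+h_{k}\}$, until $t_{n}=1$. This is a plan. For $1\le k<n$,
\[
c_{k}/\hat E=\bigl(t_{k}^{1/\alpha}+\chi\bigr)^{\alpha}-t_{k}\le(1+\chi)^{\alpha}-1=\eta ,
\]
because $(s+\chi)^{\alpha}-s^{\alpha}$ increases with $s$.

From $t_{k+1}\ge\omega t_{k}^{q}$ we get
$\ln(\omega^{\alpha}/t_{k+1})\le q\ln(\omega^{\alpha}/t_{k})$. So $t_{k}\ge\omega^{\alpha}/e$ after
$K+O(1)$ steps, and from then on $h_{k}$ is at least a positive constant. Thus
$n\le K+O(1)$.

We obtain $\|\nu\|\le R'a=R'E+R'(a-E)$ with $R'=(K+O(1))(1+\eta)/(1-\eta)$. Moreover,
$E-\hat E=(1-(x/\bar x)^{\alpha})E=(1+o(1))(1-\eta)\alpha\epsilon E$. So Lemma~\ref{lem:ratio}
applies with $R=(1+o(1))R'/((1-\eta)\alpha\epsilon)$. The second term of its maximum is
$O(K)$, and therefore
\[
\rho\le(1+o(1))\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^{2}\frac K{\alpha\epsilon}.
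\]
Since $\rho_{1}\le\rho$ and $\eta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Arbitrary Exponent}

Theorem~\ref{thm:lower} says nothing when the index is at most $60$. For $z^{\alpha}$ we
cover this range with a second construction.

\begin{lemma}\label{lem:nested}
It holds that $\rho_{1}(z^{\alpha},\epsilon)\ge1/\bigl(35(\epsilon+7/\alpha)\bigr)$.
\end{lemma}
\begin{proof}
Let $\xi=8^{1/\alpha}-1+\epsilon\le\epsilon+7/\alpha$ and $n=\lfloor1/(7\xi)\rfloor$. A single job of
very large value shows that $\rho_{1}\ge1$. Since
$\max\{1,n/4\}\ge(n+1)/5\ge1/(35\xi)$, it suffices to prove $\rho_{1}\ge n/4$ when $n\ge1$.

A job of \emph{level} $k$ has a window of length $(2n)^{-k}$ and value $2^{1-k}$. Its volume
is such that the adversary, running it at constant speed over its window, spends
energy $2^{-k}$. Its \emph{children} are the $n$ jobs of level $k+1$ whose windows tile
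the second half of its window.

Fix an algorithm with a finite ratio. We build a sequence of instances by adding
one job at a time. A job is \emph{taken} if the algorithm completes it on the instance
in which it is the last job. Start with a job $J_{0}$ of level $0$. Then $\OPT\ge1$
throughout, so the algorithm always has positive profit, and $J_{0}$ is taken. Given
$J_{k}$, add its children in order of time until one is taken, and call that child
$J_{k+1}$. Stop if none is taken. A job that is not taken is never completed on a
later instance, because no further job is released before its deadline.

We claim that $J_{k}$ is not completed on any of these instances that contains
$J_{k+1}$. By induction, on such an instance only $J_{k},J_{k+1},\ldots$ can be completed.
Their total value, and hence the energy of the algorithm, is at most $4\cdot2^{-k}$.
Rescale so that $J_{k}$ has window length, volume and offline energy $1$. By
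H\"older's inequality, the algorithm then does at most $4^{1/\alpha}m^{q}$ work in any set
of times of measure $m$. The job $J_{k+1}$ has window length $\ell=1/(2n)$ and volume
$V=2^{-1/\alpha}\ell^{q}\le1/2$.

On the instance that ends with $J_{k+1}$, at most $8^{1/\alpha}V$ work is done in the
window of $J_{k+1}$, and at least $(1-\epsilon)V$ of it goes to $J_{k+1}$. So $J_{k}$ receives
at most $\xi V\le\xi/2$ in the first half of that window. This remains true on all
later instances, since no further job is released before the midpoint. The rest of
the window of $J_{k}$ has measure $1-\ell/2\ge1/2$, so $J_{k}$ receives at most
$8^{1/\alpha}(1-\ell/2)$ there. In total it receives at most
\[
\frac\xi2+8^{1/\alpha}-\frac\ell2=1-\epsilon+\frac{3\xi}2-\frac1{4n}<1-\epsilon ,
\]
which proves the claim.

Hence $\ALG\le2^{1-k}$ whenever the last taken job is $J_{k}$. As the ratio is finite
and $\OPT\ge1$, the construction stops at some $J_{k}$. All $n$ children of $J_{k}$ have then
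been released, so $\OPT\ge n2^{-k-1}\ge(n/4)\ALG$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $\alpha\ge2$, $0<\epsilon<1$ and $\Gamma=\ln\ln(16+\frac1{\alpha\epsilon})$. Both
$\rho_{1}(z^{\alpha},\epsilon)$ and $\rho(z^{\alpha},\epsilon)$ are $\Theta(\Gamma/\epsilon)$, with absolute
constants.
\end{theorem}
\begin{proof}
Note that $\Gamma\ge1$ and $4^{-1/\alpha}\le q\le e^{-1/\alpha}$. For every $x$ we have $A(x)=\alpha$,
and recurrence~(\ref{eq:rec}) is $t_{k+1}=\epsilon+t_{k}^{q}(1+t_{k})^{1/\alpha}$. So $N$ does not
depend on $x$, and $\kappa=N/\alpha$.

After $\lceil\alpha\rceil$ steps, $t_{k}\ge\alpha\epsilon$. Since $t_{k+1}\ge t_{k}^{q}$, another
$\lceil\alpha\Gamma\rceil$ steps give $t_{k}\ge1/e$. From then on, while $t_{k}<1$, each step adds
at least $(2^{1/\alpha}-1)/e\ge1/(4\alpha)$. Thus $\kappa=O(\Gamma)$, and
Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, suppose first that $\alpha\epsilon\le1$, and let
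$g_{k}=\max\{t_{k},\alpha\epsilon\}$. For $1\le k<N$ we have $g_{k}\le1$ and
\[
g_{k+1}\le g_{k}/\alpha+2^{1/\alpha}g_{k}^{q}\le(2e)^{1/\alpha}g_{k}^{q}.
\]
So $\ln(2e/g_{k+1})\ge q\ln(2e/g_{k})$. As $g_{1}=\alpha\epsilon$ and $g_{N}\ge1$, we get
$\ln(2e)\ge4^{-N/\alpha}\ln(2e/(\alpha\epsilon))$. Hence $\kappa\ge\Gamma/\ln4-O(1)$. The last bound is
trivial when $\alpha\epsilon>1$.

If $\Gamma$ exceeds a suitable absolute constant, Theorem~\ref{thm:lower} now gives
$\rho_{1}=\Omega(\Gamma/\epsilon)$. Otherwise $1/\alpha=O(\epsilon)$, and Lemma~\ref{lem:nested} gives
$\rho_{1}=\Omega(1/\epsilon)=\Omega(\Gamma/\epsilon)$.
\end{proof}

\section{Maximizing Profit with Other Power Functions}\label{sec:other}

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it only remains to estimate the index.
We first show that every superlinear function needs some threshold on $\epsilon$.

\begin{corollary}\label{cor:super}
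Fix $P$ with $P(z)/z\to\infty$ as $z\to\infty$. As $\epsilon\to0$ we have
$\kappa(P,\epsilon)\to\infty$, and both $\rho_{1}$ and $\rho$ are $\Theta(\kappa(P,\epsilon)/\epsilon)$.
\end{corollary}
\begin{proof}
Fix $x$ with $P(x)>0$. As $t\to0$ we have $y=y_{x}(t)\to\infty$, and so
$t+h_{x}(t)=ty=(1+t)P(x)\,y/P(xy)\to0$. By induction on $k$, each $t_{k}$ tends to $0$ with
$\epsilon$. Hence $N(x,\epsilon)\to\infty$, and the additive constants in~(\ref{eq:main}) become
negligible.
\end{proof}

\begin{corollary}\label{cor:examples}
As $\epsilon\to0$, both $\rho_{1}$ and $\rho$ are
\[
\Theta\Bigl(\frac{\log^{*}(1/\epsilon)}{\epsilon}\Bigr)\ \text{ for }P(z)=z\ln(e+z),
\qquad
\Theta\Bigl(\frac{\ln(1/\epsilon)}{\epsilon\ln\ln(1/\epsilon)}\Bigr)\ \text{ for }P(z)=e^{z}-1 .
\]
\end{corollary}
\begin{proof}
Let $P(z)=z\ln(e+z)$, so that $1\le A(x)\le2$. For $0<t<1$, the number $G=t+h_{x}(t)$
satisfies
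\[
G\ln(e+xG/t)=(1+t)\ln(e+x).
\]
If $G\le1$ then $\ln(e+xG/t)\le(1+\ln(1/t))\ln(e+x)$. Hence
$G\ge\min\{1,(1+t)/(1+\ln(1/t))\}$. So $1/t_{k+1}\le1+\ln(1/t_{k})$ while $t_{k}<1$, and
$t_{k+1}\ge1$ once $t_{k}\ge3/5$. This gives $N=O(\log^{*}(1/\epsilon))$, uniformly in $x$.
For $x=1$, either $G\le\sqrt t$ or $G\le4\ln(e+1)/\ln(1/t)$. As $\epsilon\le t_{k}$, both cases
give $t_{k+1}\le6/\ln(1/t_{k})$ for $1\le k<N$. So $N(1,\epsilon)=\Omega(\log^{*}(1/\epsilon))$.

Now let $P(z)=e^{z}-1$. Then $A(x)\ge\max\{1,x\}$ and
$y_{x}(t)=1+\frac1x\ln(1+(1-e^{-x})/t)$. Put $f(t)=1+\ln(1+\frac1{2t})$. For $x\ge1$,
Bernoulli's inequality gives $y_{x}(t)^{x}\ge f(t)$. For $x\le1$, the bound
$1-e^{-x}\ge x/2$ and the concavity of the logarithm give $y_{x}(t)\ge f(t)$. So
$A(x)\ln y_{x}(t)\ge\ln f(t)$ for all $x$. Since $y_{x}$ decreases and
$t_{k+1}\ge t_{k}y_{x}(t_{k})$, we have $\int_{t_{k}}^{t_{k+1}}dt/(t\ln y_{x}(t))\ge1$ for
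$k\ge1$. Therefore
\[
\frac{N(x,\epsilon)}{A(x)}\le2+\int_{\epsilon}^{1}\frac{dt}{t\ln f(t)}
=O\Bigl(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Bigr).
\]
For $x=1$ and $k\ge1$ we have $t_{k+1}/t_{k}\le2+\ln(1+1/\epsilon)$, which gives the matching
lower bound on $N(1,\epsilon)$. For both functions, Corollary~\ref{cor:super} finishes the
proof.
\end{proof}

Finally we return to condition~(\ref{eq:threshold}). The argument
in~\cite[Section 4]{Thang} evaluates the Lagrangian of the adversary at a speed $u$,
with multiplier $P'((1-\epsilon)u)$. For this multiplier the maximum is attained at
$(1-\epsilon)u$, so the value obtained there need not bound the optimum. The next
example shows that, for general $P$, no deterministic algorithm has the stated ratio.

\begin{corollary}\label{cor:counter}
For every sufficiently small $\epsilon$ there is an $\alpha$ such that $P(z)=z+z^{\alpha}$
satisfies $\epsilon\ge\epsilon(P)$ and $\rho_{1}(P,\epsilon)=\Omega(1/\epsilon^{2})$.
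\end{corollary}
\begin{proof}
Let $\epsilon\le1/2$. Choose $\alpha\ge2$ so large that $\alpha(1-\epsilon)^{\alpha-1}\le1$ and
$(1+\epsilon)^{\alpha}\ge2(1+1/\epsilon)$. The first inequality gives~(\ref{eq:threshold}). For
$x=1-\epsilon$ it also gives $A(x)\le P'(x)\le2$. Since $P(x)\le2$, the second inequality
gives $y_{x}(t)\le(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$ for $t\ge\epsilon$. So $\ell_{k}\le5\epsilon$ while
$t_{k}<1$, and $\kappa(P,\epsilon)\ge1/(10\epsilon)$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
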